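\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \CC {\mathcal{C}}
\def \HH {\mathcal{H}}
\def \e {\varepsilon}
\def \d {\delta}
\def \one {{\mathbf 1}}
\def \inp {\mathsf{in}}
\def \out {\mathsf{out}}
\def \capt {\operatorname{cap}^{\mathrm{thr}}_{\delta}}
\def \capr {\operatorname{cap}^{\mathrm{ReLU}}_{\delta}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Memory capacity of neural networks with arbitrary connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

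\begin{abstract}
We compute the memory capacity of a feedforward neural network from its wiring diagram,
which need not be layered or fully connected.
Let $W$ be the number of connections and $d_v$ the fan-in of the neuron $v$.
For threshold activations the capacity is $\sum_v d_v\log_2(W/d_v)+o(W\log W)$,
provided that fan-ins and fan-outs exceed every power of $\log W$
and the first few layers hold a negligible share of the connections.
Thus the classical counting bound is attained, with its leading constant.
For ReLU activations we need no assumption on the graph: up to logarithmic factors,
the capacity is $1+\sum_v(d_v-1)\log_2(2\pi_v)$, where $\pi_v$ is the number of paths
from $v$ to the output. In both cases the network memorizes every separated data set
of the stated size, with any labels.
\end{abstract}

\maketitle

\section{Introduction}

Suppose we are given the wiring diagram of a neural network. We may tune the strength of
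every connection, but we may not add new ones. How many labeled examples can the network store?
Vershynin \cite{V} asked whether the answer can be read off the architecture by a general formula,
and he proved a lower bound for networks that are layered and fully connected.
Nervous systems are not wired in this way, and neither are pruned networks or networks
with skip connections. In this paper we find such formulas for general wiring diagrams,
one for threshold activations and one for ReLU.

\subsection{Architectures as graphs}

An {\em architecture} is a finite directed acyclic graph $G$ without parallel edges,
with a unique source $\inp$ and a unique sink $\out$. Its edges are the {\em connections},
and $W\ge2$ denotes their number. The vertices other than $\inp$ are {\em neurons},
and the neurons other than $\out$ are {\em hidden}. We write $d_v$ for the in-degree of $v$,
and $\pi_v$ for the number of directed paths from $v$ to $\out$, so that $\pi_\out=1$.

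The source emits a vector $y_\inp=x\in\R^n$, and each neuron $v$ emits
$$
y_v=\phi\Big(b_v+\sum_{u\to v}w_{uv}\,y_u\Big).
$$
The biases $b_v$ and the weights $w_{uv}$ are free real parameters, except that the weight
of a connection leaving $\inp$ is a linear functional on $\R^n$.
In a {\em threshold network}, $\phi(t)=\one_{\{t>0\}}$ at all neurons.
In a {\em ReLU network}, $\phi(t)=t_+$ at the hidden neurons and $\phi(t)=\one_{\{t>0\}}$ at $\out$.

\subsection{Memory capacity}

Let $\d\in(0,1]$. A data set is {\em $\d$-separated} if it lies in the unit Euclidean ball
and its points are at distance at least $\d$ from each other.
The {\em memory capacity} of $G$ is the largest $K$ with the following property:
in any dimension $n$, for any $\d$-separated set of at most $K$ points and any labels
in $\{0,1\}$, some choice of the parameters makes $y_\out$ agree with all the labels.
We denote it by $\capt(G)$ or $\capr(G)$, according to the activation.
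The vc-dimension asks for much less, namely for one data set of our own design
on which all labelings can be realized.

\subsection{Earlier work}

A counting argument of Cover \cite{Cover} and of Baum and Haussler \cite{BH} shows that a threshold
network with $W$ parameters has vc-dimension $O(W\log W)$. Maass \cite{Maass} constructed
architectures whose vc-dimension has this order. For memorization, Baum \cite{Baum}
treated one hidden layer and asked about deeper networks.
Vershynin \cite{V} proved that layered, fully connected networks without very narrow layers
memorize $K$ well separated unit vectors once they have $CK\log^5K$ connections
beyond the first two layers. Rajput, Sreenivasan, Papailiopoulos and Karbasi \cite{RSPK}
designed a threshold architecture for which this term drops to $O(K\log^2K)$
and the dependence on $\d$ is much milder.

For ReLU networks of depth $L$, Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM} proved that the
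vc-dimension is $O(WL\log W)$, and that some architectures nearly attain this bound.
Yun, Sra and Jadbabaie \cite{YSJ} memorized $K$ points with $O(K)$ parameters.
For separated data, Park, Lee, Yun and Shin \cite{PLYS} reduced this number to about $K^{2/3}$,
and Vardi, Yehudai and Shamir \cite{VYS} to about $K^{1/2}$, which is optimal.
More recently, Yang and Yang \cite{YY} described the trade-off between width and depth,
and Dirksen, Finke and Geuchen \cite{DFG} studied invariant convolutional networks.

In these memorization results, the architecture either belongs to a specific family
or is built for the purpose of the proof. Here the graph is chosen by an adversary,
and so are the data and the labels.

\subsection{Main results}

A threshold neuron transmits a single bit, so for threshold networks we have to exclude bottlenecks.
Call $G$ {\em $D$-thick} if every hidden neuron satisfies at least one of the two conditions
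\begin{enumerate}[\quad(a)]
\item it has at least $D$ hidden in-neighbors;
\item it has at least $D$ hidden out-neighbors;
\end{enumerate}
and is fed by $\inp$ if (a) fails, and feeds $\out$ if (b) fails.
As in \cite{V}, the first few layers are spent on preparing the data.
To say what this means in a general graph, let $U_0$ be the set of hidden neurons, and let $U_{j+1}$
be the set of hidden neurons with at least $D$ in-neighbors in $U_j$. These sets decrease.
In a thick layered network, $U_j$ is what remains of $U_0$ after the first $j$ hidden layers are removed.
The neurons in $U_{C_0}$ and the connections between them are called {\em deep};
here $C_0$ is an absolute constant fixed in Section~\ref{s: ordering}. Put
$$
\HH(G)=\sum_{u\to v}\log_2\frac{W}{d_v}=\sum_v d_v\log_2\frac{W}{d_v},
\qquad
\HH_{\rm deep}(G)=\sum_{\text{deep }u\to v}\log_2\frac{W}{d_v}.
$$

\begin{theorem}[Threshold networks]\label{thm: threshold}
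For every $\e>0$ there is a number $A$ such that the following holds.
Let $\d\in(0,1]$, $W\ge A$ and $D\ge(\d^{-1}\log W)^A$.
Then every $D$-thick architecture $G$ with $W$ connections satisfies
$$
\HH_{\rm deep}(G)-\e W\log W\le\capt(G)\le\HH(G)+\e W\log W.
$$
\end{theorem}

Suppose that $D$ grows faster than every power of $\d^{-1}\log W$, and that all but $o(W)$
connections are deep. Then the two bounds meet:
$$
\capt(G)=\sum_v d_v\log_2\frac{W}{d_v}+o(W\log W).
$$
In words, the number of labels stored per connection is the entropy of the endpoint of a random
connection. It depends on the fan-ins alone. In particular, if all fan-ins are $W^{o(1)}$,
the capacity is $(1+o(1))\,W\log_2W$, however the neurons are wired.

For ReLU networks the wiring matters a great deal, and we can account for it in every graph. Put
$$
\Psi(G)=1+\sum_{v\ne\inp}(d_v-1)\log_2(2\pi_v).
$$

\begin{theorem}[ReLU networks]\label{thm: relu}
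For every architecture $G$ and every $\d\in(0,1]$,
$$
\frac{c\,\Psi(G)}{\log^9(W/\d)}\le\capr(G)\le C\,\Psi(G)\log^3W,
$$
where $c$ and $C$ are positive absolute constants.
\end{theorem}

So the useful depth behind a connection is the logarithm of the number of paths that lead on from it.
For example, take a path of $L$ neurons and connect $\inp$ to each of them.
Its capacity is $L$, up to logarithmic factors. Now take $L$ residual blocks in series, each consisting
of the connections $u\to v\to w$ and $u\to w$. The depth and the number of connections are again
of order $L$, but the capacity is $L^2$, up to logarithmic factors.

\subsection{Are the assumptions needed?}

If the removal of $s$ threshold neurons disconnects $\inp$ from $\out$, the capacity is at most $2^s$.
So Theorem~\ref{thm: threshold} needs $D$ to be at least of order $\log W$.
Separation cannot be dropped from either theorem. Without it, a threshold network memorizes at most
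one more collinear point than it has neurons fed by $\inp$ (compare \cite{V}),
and a ReLU network memorizes only $O(W)$ points, by a theorem of Sontag \cite{Sontag}.

\section{The method}

\subsection{Storing labels in an order}

Hash each data point $x$ to a pair of integers $(t,s)$, and take $N$ threshold neurons of fan-in $d$.
If its inputs are rich enough, a neuron $v$ can hold a table $a_v(t)$ with about $d$ entries.
Let $v$ be off when $s<a_v(t)$, on when $s>a_v(t)$, and equal to a pseudorandom bit of $x$,
specific to $v$, when $s=a_v(t)$. For each $t$, let $v\mapsto a_v(t)$ be an ordering of the neurons.
Then the parity of the number of neurons that are on reveals the bit of the neuron in position $s$.
There are $N!$ orderings, so we may hope to fit $N\log_2N$ labels for each $t$.
The idea of storing information in an assignment of neurons to positions goes back to
Nechiporuk \cite{Nech} and Lupanov \cite{Lup}, and it underlies \cite{Maass}.

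A general graph presents two obstacles. First, almost every neuron must both hold a table and serve
as an input for the tables of others. We let it play these roles on different data points.
Second, the graph may be unable to compute parities. We show that it can always sum the outputs
along trees with large branching, and we use only those orderings for which
all partial sums stay in $\{0,1\}$. This restriction costs a vanishing fraction of the entropy.

\subsection{Storing labels in a gain}

For ReLU networks we project the data to a line and cut it into windows of $k$ points,
as in \cite{PLYS,VYS}. The front of the network multiplies the position of a point within its
window by a gain, one real number for each window. The back of the network extracts $k$ labels
from this number.

Bit extraction \cite{BHLM,VYS} usually keeps several numbers in memory. A graph with many paths
guarantees much less: we can only fold a single number, again and again.
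We use slightly skewed versions of Telgarsky's tent map \cite{Tel}, which record the identity
of a data point in the {\em slope} of the map near it. The slopes of the $k$ points satisfy no small
integer relation, so a quantitative form of Kronecker's theorem provides a gain that fits all $k$ labels.

\subsection{Further questions}

We do not know whether the assumption on fan-outs in Theorem~\ref{thm: threshold} can be dropped,
or what the exact contribution of the first $C_0$ layers is. Networks of smaller depth,
some of which are covered by \cite{V}, get no lower bound from this theorem.
The logarithmic factors in Theorem~\ref{thm: relu} are not optimized.
Both proofs use weights of high precision, and neither says anything about gradient descent.

\subsection{Plan and conventions}

We prove the lower bound of Theorem~\ref{thm: threshold} in Sections~\ref{s: broadcast}--\ref{s: ordering},
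and that of Theorem~\ref{thm: relu} in Sections~\ref{s: folding}--\ref{s: assembly}.
The two parts are independent. The upper bounds are in Appendix~\ref{s: upper}.

The letters $C,c$ and the signs $\lesssim,\gtrsim$ refer to absolute constants.
We fix a topological order of the vertices and write $u<v$ for it.
Parameters that we do not mention are zero.

We will use the following standard decomposition \cite{ST}. In a forest with $N$ vertices whose edges
point to the roots, join each non-leaf to a child with the largest subtree. This partitions the vertices
into {\em heavy paths}. The {\em root path} of a vertex, which leads from it to its root,
meets at most $1+\log_2N$ heavy paths, since the subtree at least doubles at each change of path.
The {\em rank} of a heavy path is the number of heavy paths met by the root path of any of its vertices.

\section{Broadcast}\label{s: broadcast}

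In Sections~\ref{s: broadcast}--\ref{s: ordering} we fix $\e\in(0,1/10)$ and a $D$-thick graph as in
Theorem~\ref{thm: threshold}, with $A$ large in terms of $\e$. Put $m=\lceil\log_2W\rceil$,
and let $r$ be the least power of two exceeding $m^{20/\e^2}$.
It suffices to memorize $K$ points, where $K\le\HH_{\rm deep}(G)-C\e Wm$. In particular, $K\le Wm$.

\subsection{The control circuit}

For distinct data points $x,x'$, the sine of the angle between $(x,1)$ and $(x',1)$ is at least $\d/2$.
So a random hyperplane through the origin of $\R^{n+1}$ separates them with probability at least $\d/2\pi$.
By a union bound, some $n_0=O(m/\d)$ half-spaces separate all pairs of data points; this step is
from \cite{RSPK}. Let $z(x)$ be the integer whose binary digits are their indicators.
Then $z$ is injective on the data.

In Section~\ref{s: ordering} we will specify a {\em control circuit}. It is a threshold circuit
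whose gates of depth one are these half-spaces. It has depth at most $C_0$ and at most
$Z=\lceil(rm/\d)^{C_1}\rceil$ gates, where $C_1$ is an absolute constant.
For now we only reserve room for it.

\subsection{Coloring}

Call a deep neuron {\em busy} if it has at least $\sqrt D$ deep out-neighbors.
For a hidden neuron $u$, let $N(u)$ be the set of its deep out-neighbors if $u$ is busy,
and of its hidden out-neighbors otherwise. Call $u$ {\em terminal} if $|N(u)|<\sqrt D$.
A terminal neuron is not busy, and it feeds $\out$.

We color the hidden neurons with $\lceil1/\e\rceil$ {\em main colors}, $Z$ {\em gate colors} and
$m^3$ {\em relay colors}. A deep connection is {\em usable} if its tail is busy and its ends have two
different main colors.

\begin{lemma}[Coloring]\label{lem: coloring}
There is a coloring such that:
\begin{enumerate}[\quad\rm(i)]
\item for $j<C_0$, each neuron of $U_{j+1}$ has in-neighbors in $U_j$ of all gate colors;
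\item if $u$ is not terminal, $N(u)$ contains more than $2rm$ neurons of each relay color;
\item all but $5\e W$ deep connections are usable.
\end{enumerate}
\end{lemma}

\begin{proof}
Color independently, sharing probability $1-\e$ equally among the main colors and probability $\e$
equally among the others. Properties (i) and (ii) concern $O(W)$ sets, each of size at least $\sqrt D$.
For large $A$ we have $\e\sqrt D/(Z+m^3)\ge Crm$, so both hold with probability $1-o(1)$
by Chernoff's inequality.
There are at most $W/D$ deep neurons, so at most $W/\sqrt D$ deep connections have a tail that is not busy.
Any other deep connection is usable with probability at least $1-3\e$.
By Markov's inequality, (iii) holds with probability at least $1/4$.
\end{proof}

\begin{lemma}[Broadcast]\label{lem: broadcast}
The neurons of gate colors can be programmed so that every deep neuron receives the values
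of all gates of the control circuit.
\end{lemma}

\begin{proof}
Give each gate its own color. We claim that if a gate has depth $h$, all neurons of its color in $U_{h-1}$
can compute it. For $h=1$, such a neuron is fed by $\inp$, or else it lies in $U_1$ and copies an earlier
neuron of the same color. For $h>1$, it has in-neighbors in $U_{h-2}$ of all gate colors, and by induction
they supply all gates of smaller depth. The lemma follows from the claim and from (i) with $j=C_0-1$.
\end{proof}

\subsection{Tables}

Let $d'_v$ be the number of usable connections entering $v$. Divide the neurons with $d'_v>0$
into {\em classes}: a class consists of the neurons of one main color with $d\le d'_v<(1+\e)d$,
where $d$ is a power of $1+\e$. There are $O(m/\e^2)$ classes. We write $N$ and $d$ for the size and the
degree of a class, without an index.

Discard the classes with $d<m^3$ or $Nd<W/m^2$. They receive only $o(W)$ usable connections.
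Since there are at most $W/\sqrt D$ busy neurons, each remaining class satisfies
\begin{equation}\label{eq: N large}
N\ge\frac{W}{m^2d}\ge\frac{\sqrt D}{m^2}\ge rm^5.
\end{equation}
The first inequality, the bound $d\le d_v$ and property (iii) give
\begin{equation}\label{eq: entropy}
\sum_{\text{classes}}Nd\log_2N\ge\HH_{\rm deep}(G)-C\e Wm.
\end{equation}

For each class choose integers $a\ge0$ and $\rho\in[m^2,2m^2]$ such that $T=2^a\rho$ lies between
$(1-3\e)d$ and $(1-2\e)d$. The $T$ pairs $t=(\beta,i)\in\{0,1\}^a\times\{1,\ldots,\rho\}$ are the
{\em entries} of the class.

The control circuit will assign to each data point one {\em active} class and one entry $t$ of it.
For every class it will output a list of {\em control bits}, all of which vanish when the class
is not active. When the class is active, the list includes the constant $1$, the digits of $\beta$,
and the indicators of the $\rho$ possible values of $i$.

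\begin{proposition}[Time sharing]\label{prop: sharing}
For each neuron $v$ in a class, let $L_v$ be any linear form in the control bits of this class,
and let $a_v$ be any real function of its entries. The neurons of main colors can be programmed so that,
on each data point, every neuron $v$ of the active class emits $\one_{\{L_v>a_v(t)\}}$,
while the neurons of the other classes that are not busy emit $0$.
\end{proposition}

\begin{proof}
{\em Step 1. Features.}
For each class and each busy neuron $u$ of a main color, choose $\beta_u\in\{0,1\}^a$ and
$I_u\subset\{1,\ldots,\rho\}$ uniformly and independently. The {\em feature} of $u$ for this class is the
function $\one_{\{\beta=\beta_u,\ i\in I_u\}}$ of the entry.

Fix $v$ in the class and fix $\beta$. The number of usable connections $u\to v$ with $\beta_u=\beta$
is binomial with mean at least $(1+2\e)\rho$. So it is at least $(1+\e)\rho$, except with probability
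$\exp(-c\e^2m^2)$. In that case the indicator vectors of the corresponding sets $I_u$ span $\mathbb F_2^\rho$,
and hence $\R^\rho$, except with probability $2^{-\e\rho}$. There are at most $W$ pairs $(v,\beta)$.
Thus we can fix the features so that, for each $v$, every function of the entry is a linear combination
of the features that arrive along the usable connections of $v$.

\step{Step 2. Switching roles.}
A feature is determined by the sign of a linear form in the control bits of its class,
namely the number of digits where $\beta$ and $\beta_u$ agree, plus $\one_{\{i\in I_u\}}$, minus $a+\frac12$.
We write the constants here using the constant control bit. The form is then nonzero when the class is
active and zero otherwise. For each class that does not contain $u$, add a very large multiple of
this form to the input of $u$. If $u$ is not busy, add a very large negative multiple of the constant
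bit instead. Finally, to the input of each neuron $v$ in a class, add $L_v$ and subtract the combination
of its usable inputs that represents $a_v$.

Outside the active class, the large terms decide the output. Inside it they vanish.
The tails of the usable connections entering the active class have other colors,
so they emit their features, as required.
\end{proof}

\section{Merging}\label{s: merging}

We now bring the outputs of a class to $\out$. A {\em signed tree} of depth $L\ge0$ is a perfect $r$-ary tree
whose $r^L$ leaves are neurons. The {\em value} of a leaf is its output. The value of any other node is
$\sum_{c=1}^r(-1)^cV_c$, where $V_c$ is the value of its $c$-th child.
The inner nodes are only bookkeeping and need not be neurons.

\begin{proposition}[Merging]\label{prop: merging}
Let $B$ be a subset of a class, and reserve $m$ relay colors for it. Then $B$ can be partitioned into the
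leaf sets of at most $rm$ signed trees, in a way that depends only on the colored graph,
so that the following holds. The neurons of the reserved colors can be programmed so that a fixed
linear combination of the inputs of $\out$ equals
\begin{enumerate}[\quad\rm(a)]
\item zero, if the class is not active;
\item the sum of the values of the roots, if the class is active and all nodes have values in $\{0,1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Step 1. Moving tokens.}
A {\em token} is a signed tree placed at a neuron. At the start, each neuron of $B$ holds a token of
depth $0$, namely itself. Tokens at terminal neurons never move.
We proceed in stages $h=0,\ldots,m-1$. Stage $h$ concerns only the tokens of depth $h$,
and each of them starts it with age $0$.

In stage $h$, visit the neurons $w$ of the $h$-th reserved color in topological order.
Consider the tokens of depth $h$ that sit at non-terminal neurons $u$ with $w\in N(u)$.
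If there are any, let $r^k$ be the largest power of $r$ not exceeding their number.
Join the $r^k$ oldest ones into a tree of depth $h+k$ and place it at $w$ with age $0$.
(For $k=0$, one token simply moves.) Increase the ages of the other considered tokens by one.

\step{Step 2. No token is left behind.}
As in the analysis of cup games (compare \cite{DS}), consider the potential
$\sum(1+1/r)^{\rm age}$, summed over the tokens of depth $h$.
At one visit, let $\mu$ be the least contribution of a chosen token. The chosen tokens remove at least
$r^k\mu$. Fewer than $r^{k+1}$ tokens grow older, and each adds at most $\mu/r$. The new token adds at most $1$.
So the potential grows by at most $1$ per visit, and it never exceeds $2W$.
Hence no age exceeds $r\log_2(2W)\le2rm$.

A token that stayed at a non-terminal neuron $u$ until the end of the stage would grow older at every
visit to $N(u)$. This contradicts Lemma~\ref{lem: coloring}(ii). So after stage $h$ all tokens of depth $h$
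sit at terminal neurons. Since no tree has depth $m$, in the end all tokens do.

\step{Step 3. The weights.}
A neuron $w$ that received a token compares the appropriate signed sum of its $r^k$ inputs with $1/2$.
In case (b) it thereby emits the value of the root of its token. If $w$ is deep, we also use the constant
control bit to switch it off when the class is not active. In case (a), the neurons of $B$ that
are not busy emit $0$, and the busy ones are read only by deep relays. So all relays
and all terminal neurons that hold a token emit $0$.

The terminal neurons feed $\out$, which can form any linear combination of them. So we may go on joining
$r$ trees of equal depth into one, at no cost, until fewer than $r$ trees of each depth remain.
\end{proof}

Split each class into two {\em correcting banks} of $\lfloor\e N\rfloor$ neurons each and a {\em main bank}
that holds the rest. Apply Proposition~\ref{prop: merging} to every bank, with its own relay colors.
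The fewer than $r$ trees of depth $0$ in a bank will not be used, and we keep their leaves off when the class
is active. The remaining trees have even numbers of leaves.

\section{Ordering}\label{s: ordering}

\subsection{Admissible orders}

Imagine that the leaves of a bank are switched on one by one, at times $s=1,2,\ldots$
Give each tree a fixed interval of consecutive times, one for each leaf, and pass these times down from
the root as follows. A node cuts its increasing list of times into {\em phases} of $r$ successive terms.
In each phase it gives one time to each child, subject to the following rule.
In the first, third, \ldots\ phases, the times in odd positions go to the children with sign $+$.
In the other phases they go to the children with sign $-$.
So each phase consists of two {\em half-phases}, and in each of them we are free to choose any bijection
between $r/2$ times and $r/2$ children. We call the resulting orders of the leaves {\em admissible}.

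\begin{lemma}[Parity]\label{lem: parity}
If exactly the first $s$ leaves of an admissible order are on, then all nodes have values in $\{0,1\}$,
and the values of the roots sum to $s\bmod2$.
\end{lemma}

\begin{proof}
We show, going up from the leaves, that the value of a node is the parity of the number of its times
that have passed. In an odd phase its children change from $0$ to $1$, with signs $+,-,+,\ldots$
In an even phase they change from $1$ to $0$, with signs $-,+,-,\ldots$
In both cases the value of the node starts at $0$ and runs through $1,0,\ldots,1,0$.
Trees that are complete or not yet started have value $0$.
\end{proof}

\subsection{Addresses}

A {\em cell} consists of a class, an entry $t$ of it, a time $s$ of its main bank, and a level
$l\in\{1,\ldots,L\}$, where $L$ is the depth of the tree that owns $s$. Let $S\le Wm$ be the number
of cells, and put $\ell=\log_2r$. If the trees of a main bank have sizes $N_1,N_2,\ldots$ with sum $N'$, then
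$\sum_jN_j\log_2N_j\ge N'\log_2(N'/rm)$ by convexity. Since $\log(rm)=o(m)$, \eqref{eq: entropy} yields
$$
S\ell=\sum_{\text{classes}}T\sum_jN_j\log_2N_j\ge\HH_{\rm deep}(G)-C\e Wm.
$$
So it suffices to memorize $K\le(1-3\e)S\ell$ points.

Take a prime $p$ between $2^{n_0}W^{10}$ and twice this number. Let $P$ and $P_{l,c}$, for $l\le m$ and $c\le r$,
be independent uniformly random polynomials of degree less than $r^2$ over $\Z/p\Z$, with values read in
$\{0,\ldots,p-1\}$. The values of each of them at any $r^2$ distinct points are independent and uniform.
List the cells lexicographically. Send the data point $x$ to the cell with number $P(z(x))\bmod S$, and put
$$
\xi_{l,c}(x)=P_{l,c}(z(x))\bmod2.
$$
The cell of $x$ determines its active class, its entry, its time $s(x)$ and its level $l(x)$.
We add to the control bits the binary digits of $s(x)$ and $z(x)$, and the bits $\one_{\{l(x)=l\}}\xi_{l,c}(x)$.

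Comparison, iterated addition, iterated multiplication and division with remainder of binary integers
can all be performed by threshold circuits of constant depth and polynomial size \cite{HAB}.
The control bits are obtained from $z(x)$ by a bounded number of rounds of these operations.
Hence they are computed by a circuit of depth $C_0$ with at most $(rm/\d)^{C_1}$ gates,
for some absolute constants $C_0$ and $C_1$. This is our control circuit.

Call a cell {\em crowded} if it receives more than $(1-\e)\ell$ data points.

\begin{lemma}[Few points are in crowded cells]\label{lem: crowded}
With probability $1-o(1)$, for every class and every entry $t$, the crowded cells with this class and entry
hold at most $N/m^2$ points in total.
\end{lemma}

\begin{proof}
The expected load of a cell is at most $\lambda=(1-3\e)\ell+1$. Put $\kappa=\lfloor\e\ell\rfloor$, and write
$(X)_\kappa=X(X-1)\cdots(X-\kappa+1)$. Let $X_1,\ldots,X_m$ be the loads of $m$ distinct cells.
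Since $\kappa m\le r^2$, limited independence gives $\E\prod_j(X_j)_\kappa\le\lambda^{\kappa m}$.
So all these cells are crowded with probability at most $\eta^m$, where
$$
\eta=\Big(\frac{\lambda}{(1-2\e)\ell}\Big)^\kappa\le(1-\e/2)^\kappa\le m^{-5}
$$
by the choice of $r$. A class and an entry have at most $Nm$ cells. If $Y$ of them are crowded,
then $\E(Y)_m\le(N/m^4)^m$. By \eqref{eq: N large}, the event $Y\ge N/m^3$ has probability at most $(2/m)^m$.
Also, a given cell has load at least $m$ with probability at most $(e\lambda/m)^m$.
Both bounds are smaller than any power of $1/W$, and a union bound completes the proof.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm: threshold}}

{\em Step 1. The main banks.}
For each entry $t$ we will choose an admissible order of the main bank. Let $a_v(t)$ be the time it gives to
the leaf $v$. Suppose that $v$ is reached from its root through the children numbered $c_1,\ldots,c_L$.
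By Proposition~\ref{prop: sharing}, when its class is active we can make $v$ fire if and only if
$$
2s(x)+\sum_{l=1}^L\one_{\{l(x)=l\}}\,\xi_{l,c_l}(x)>2a_v(t).
$$
Let $x$ lie in the cell $(t,s,l)$ of this class, and let $c$ be the child to which the time $s$ is passed
at level $l$. Then exactly the first $s-1+\xi_{l,c}(x)$ leaves are on. By Lemma~\ref{lem: parity} and
Proposition~\ref{prop: merging}, the bank delivers the bit
\begin{equation}\label{eq: delivered}
\big(s-1+\xi_{l,c}(x)\big)\bmod2
\end{equation}
to $\out$. Say that $c$ {\em suits} the cell if \eqref{eq: delivered} is the label of $x$ for all points $x$ in it.
By convention, every $c$ suits a crowded cell.

\step{Step 2. Matching.}
We choose the bijections level by level, starting at the roots. The half-phases of level $l$ are
determined by the choices at earlier levels, so they are independent of the polynomials $P_{l,c}$.
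Condition on $P$ and on the earlier levels. In one half-phase, join the time $s$ to the child $c$
if $c$ suits the cell $(t,s,l)$. At most $r\ell\le r^2$ data points are relevant here. So the edges are independent,
and each is present with probability at least
$$
q=\Big(\frac{1-1/p}2\Big)^{(1-\e)\ell}\ge\frac12r^{\e-1}.
$$
If there is no perfect matching, Hall's theorem provides $j$ times and $j'$ children with no edges
between them, where $j+j'=r/2+1$. The probability of this is at most
$$
\sum_j r^{2\min(j,j')}e^{-qjj'}\le\sum_j\big(r^2e^{-r^\e/8}\big)^{\min(j,j')}\le r^3e^{-r^\e/8}.
$$
Since $r^\e\ge m^2$ and there are at most $S$ half-phases, with probability $1-o(1)$ we find a perfect matching
in all of them. Fix polynomials for which this happens and Lemma~\ref{lem: crowded} holds.
The main banks now deliver the correct label for every point outside the crowded cells.

\step{Step 3. Corrections.}
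Fix a class and an entry $t$. Let $z_1<z_2<\cdots$ be the values of $z(x)$ at the points with this class and entry
that wrongly get the label $0$. There are at most $N/m^2$ of them. Take any admissible order of the first
correcting bank, which has at least $\lfloor\e N\rfloor-r\ge2N/m^2$ leaves in use.
Let its leaves fire when $z(x)>a_v(t)$, where the numbers $a_v(t)$, in this order, are
$$
z_1-\tfrac12,\quad z_1+\tfrac12,\quad z_2-\tfrac12,\quad z_2+\tfrac12,\quad\ldots
$$
followed by numbers larger than $2^{n_0}$. By Lemma~\ref{lem: parity}, this bank delivers $1$ exactly at the points
in question. In the same way, the second correcting bank marks the points that wrongly get the label $1$.
The neuron $\out$ adds up the main banks and the first correcting banks, subtracts the second ones,
and compares the result with $1/2$. All labels are now correct. \qed

\section{Folding}\label{s: folding}

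We turn to ReLU networks. From now on $m=\lceil C_2\log(W/\d)\rceil$, where $C_2$ is a large absolute constant.

\subsection{Windows}\label{s: windows}

Since $\pi_v\le2^W$, we have $\Psi(G)\le2W^2$, so we only consider $K\le2W^2$ data points.
With positive probability, a standard Gaussian linear functional is at most $2K$ in absolute value on the data and
separates all pairs by at least $\d/K^2$. We let all neurons fed by $\inp$ use this functional.
After an affine change of variable, the data are real numbers $1\le x_1<\cdots<x_K$ with gaps at least $1$.

Suppose that $K\le Tk$ for some integers $T,k\le W$. Adding dummy points, we may assume that $K=Tk$ and still
$x_K\le2^m/16$. Put $\theta_0=x_1-\frac12$ and $\theta_t=x_{tk}+\frac12$. The interval
$(\theta_{t-1},\theta_t)$ is the $t$-th {\em window}. The {\em position} of a point $x_i$ in this window is
$$
s_i=\frac{x_i-\theta_{t-1}}{\theta_t-\theta_{t-1}}.
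$$
The $k$ positions in a window are at distance at least $8\cdot2^{-m}$ from each other and from $0$ and $1$.

\subsection{Decoding a gain}

A {\em fold} is a continuous map $\R\to\R$ with at most two affine pieces.

\begin{proposition}[Decoder]\label{prop: decoder}
For any labels there are gains $g_1,\ldots,g_T\in[1,2]$ and a composition $F$ of at most $Cm(k+m)$ folds
with the following properties. If $x_i$ lies in window $t$, then $F(g_ts_i)$ is positive when its label is $1$
and negative when its label is $0$. Moreover, $F(z)<0$ for $z=0$ and for all $z>1$.
\end{proposition}

\begin{proof}
Consider the skewed tents
$$
V_\alpha(z)=1-2(1+\alpha)\big(\tfrac12-z\big)_+-2\big(z-\tfrac12\big)_+,\qquad V=V_0.
$$
Put $\eta=2^{-6m}$. We will choose $\alpha_1,\ldots,\alpha_m\in[0,\eta]$ and an integer $b$, and set
$$
F=V^b\circ U-\tfrac12,\qquad U=V_{\alpha_m}\circ\cdots\circ V_{\alpha_1}.
$$
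Each tent maps $(-\infty,0]\cup[1,\infty)$ into $(-\infty,0]$, which gives the last assertion.

\step{Step 1. Slopes.}
Fix a window. There is $g^*\in[1,1+2^{-m}]$ such that all its numbers $g^*s_i$ are at distance at least
$2^{-4m}$ from the grid $2^{-m}\Z$. Indeed, each of the $k\le2^m$ points excludes a set of measure at most $2^{-3m}$.
Let $I_i$ be the set of $j\in\{1,\ldots,m\}$ for which $V^{j-1}(g^*s_i)<1/2$. The numbers $g^*s_i$ lie in different
intervals of the grid inside $(0,1)$, so the sets $I_i$ are distinct.

Now let $g\in[g^*,g^*+\eta]$. After $j$ steps, the orbit of $gs_i$ under the skewed tents is within $2^{j+1}\eta$
of $V^j(g^*s_i)$. The latter point is at distance at least $2^{j-4m}$ from $0$ and $1$, and also from $1/2$ if $j<m$.
So the two orbits stay in $(0,1)$ and use the same branches. Therefore $U(gs_i)$ is an affine function of $g$
with slope $2^m\mu_i$, where
$$
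\mu_i=\pm s_i\prod_{j\in I_i}(1+\alpha_j)
$$
and the sign does not depend on the $\alpha_j$.

\step{Step 2. No small integer relations.}
Choose the $\alpha_j$ independently and uniformly in $[0,\eta]$. For a nonzero $\nu\in\Z^k$, the polynomial
$f_\nu=\sum_i\nu_i\mu_i$ is affine in each $\alpha_j$. Among the indices with $\nu_i\ne0$, take one for which $I_i$
is maximal under inclusion. Differentiating $f_\nu$ in all the variables $\alpha_j$, $j\in I_i$,
gives the constant $\pm\nu_is_i$, of modulus at least $2^{-m}$. For real $a$ and $a'$ we have
$$
\E|a+a'\alpha_j|^{-1/2}\le3\eta^{-1/2}|a'|^{-1/2}.
$$
Applying this to each of these variables in turn gives $\E|f_\nu|^{-1/2}\le2^{Cm^2}$.
Put $Q=10k^2$, and sum over all windows and all $\nu$ with $0<\|\nu\|_\infty\le Q$.
There are at most $2^{Cmk}$ terms. So we can fix the $\alpha_j$ in such a way that all of them satisfy
\begin{equation}\label{eq: diophantine}
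|f_\nu|\ge\gamma:=2^{-Cm(k+m)}.
\end{equation}

\step{Step 3. Choosing the gain.}
We follow the classical proof of Kronecker's theorem by positive kernels \cite{BJ}.
On $[0,1]$ we have $V^b(u)=2\dist(2^{b-1}u,\Z)$. If $y_i$ is the label of $x_i$, put
$\psi_i(g)=2^{b-1}U(gs_i)-y_i/2$. It suffices to find $g$ with $\dist(\psi_i(g),\Z)<1/4$ for all $i$ in the window.
Expand
$$
\Phi(g):=\prod_i\cos^{2Q}\big(\pi\psi_i(g)\big)
=\sum_{\|\nu\|_\infty\le Q}c_\nu\exp\Big(2\pi\sqrt{-1}\,\sum_i\nu_i\psi_i(g)\Big).
$$
The coefficients are nonnegative, they sum to $1$, and $c_0\ge(2Q+1)^{-k}$.
By \eqref{eq: diophantine}, each exponential with $\nu\ne0$ has average at most $(2^b\gamma\eta)^{-1}$ in modulus
over $[g^*,g^*+\eta]$. This is below $c_0/2$ for some $b\lesssim m(k+m)$. Hence some $g$ satisfies
$\Phi(g)\ge\frac12(2Q+1)^{-k}>2^{-Q}$. On the other hand, $\dist(\psi_i(g),\Z)\ge1/4$ for one $i$ would
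force $\Phi(g)\le2^{-Q}$.
\end{proof}

\subsection{Removing the scale}

The numbers $g_ts_i$ will reach the decoder multiplied by various powers of a large number.
The next lemma will let us remove these factors.

\begin{lemma}[Conditional scaling]\label{lem: scaling}
Let $Y\subset\R$ be finite, $\theta\notin Y$ and $\alpha>0$. Some composition of four folds fixes all points of $Y$
below $\theta$ and multiplies all points of $Y$ above $\theta$ by $\alpha$.
\end{lemma}

\begin{proof}
Take $\theta'>\theta$ such that $[\theta,\theta']$ misses $Y$. Stretch the half-line to the right of $\theta$ by a
large factor $\rho$, and then shrink the half-line to the right of the image of $\theta'$ by the same factor.
This translates the upper points by $\Delta=(\rho-1)(\theta'-\theta)$. Next, to the right of $\theta$ apply
$z\mapsto\theta-\alpha(z-\theta)$. An upper point $y$ is now at $2c-\alpha y$, where $2c=\theta-\alpha(\Delta-\theta)$.
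For large $\rho$, all these images lie below $c$ and all lower points lie above $c$.
Finally, reflect the half-line below $c$ in $c$.
\end{proof}

\section{Chains}\label{s: chains}

A {\em diamond} is a pair of distinct directed paths that have the same ends and no other common vertex.
A {\em chain} of length $h\ge1$ consists of $h$ diamonds in series, possibly with directed paths before, between
and after them.

Suppose that the first vertex of such a chain emits $y$, which ranges over a finite set.
Then the last vertex can be made to emit $F(y)_+$ for any composition $F$ of $h$ folds.
Indeed, with a large bias a neuron passes on any number up to a known additive constant.
One branch of a diamond has an inner vertex, so it can deliver $(y-\theta)_+$, while the other delivers $y$.
Every fold is an affine combination of these two functions.

We now show that a graph with many paths has chains that serve a large part of it. Put $\omega=2^m$, so $\omega\ge W$.
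Note that $\pi$ does not increase along edges, and that every $u\ne\out$ has an out-neighbor $v$
with $\pi_v\ge\pi_u/\omega$.

\begin{lemma}[One diamond]\label{lem: diamond}
If $\pi_u>\omega$, then from $u$ one can reach the first vertex of a diamond whose last vertex $v$
satisfies $\pi_v\ge\pi_u/\omega$.
\end{lemma}

\begin{proof}
Let $X$ be the set of vertices $v$ reachable from $u$ with $\pi_v\ge\pi_u/\omega$. It does not contain $\out$.
If each vertex of $X$ were reached from $u$ by only one path, then $\pi_u$ would be the sum of $\pi_w$ over the
edges $v\to w$ that leave $X$. This sum is less than $W\pi_u/\omega\le\pi_u$. So two different paths lead
from $u$ to some vertex of $X$, and together they contain the required diamond.
\end{proof}

\begin{proposition}[Disjoint chains]\label{prop: chains}
Let $B\ge m(h+2)(2m+1)$, and let $M>0$ be the sum of $d_v-1$ over the neurons with $\pi_v\ge2^B$.
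Then there are numbers $P>P'>1$ and vertex-disjoint chains of length $h$ inside the band $\{P'\le\pi<P\}$ such that:
\begin{enumerate}[\quad\rm(i)]
\item the last vertex of each chain has an out-neighbor with $\pi<P'$;
\item if $X$ is the set of vertices with $\pi\ge P$ from which the first vertex of some chain can be reached
through such vertices only, then $\sum_{v\in X\setminus\{\inp\}}(d_v-1)\ge M/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $P_i=\omega^{(h+2)(2m+1-i)}$, so $P_0\le2^B$. Give the weight $d_v-1$ to each neuron with $\pi_v\ge2^B$ and $d_v\ge2$.
We run rounds $i=1,\ldots,2m$. Before round $i$ these neurons are divided into groups, and each group has a
{\em leader}, a vertex with $\pi\ge P_{i-1}$ that all its members can reach. At first the groups are singletons
that lead themselves.

In round $i$, walk from each leader, always to an out-neighbor with the largest $\pi$, until $\pi$ drops below $P_{i-1}$.
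At this vertex $\pi\ge P_{i-1}/\omega$. By Lemma~\ref{lem: diamond}, it starts a chain of length $h$ inside the band
$\{P_i\le\pi<P_{i-1}\}$. Extend the chain by a path within the band until its last vertex has an out-neighbor
below the band. Go through the groups in order of decreasing weight, and accept a group if its chain is disjoint from
those accepted before. The chain of a rejected group meets the chain of an accepted group that was at least as heavy.
At the end of the round, merge it into that group. The last vertices of the accepted chains are the new leaders.

Whenever the group of a given neuron is rejected, its weight at least doubles. Since $M\le2^m$, this happens
at most $m$ times. So in some round the rejected groups weigh at most $M/2$. The chains accepted in this round
have the required properties.
\end{proof}

\section{Lookup}\label{s: lookup}

In this section $G'$ is a subgraph of $G$ with the unique source $\inp$ and any number of sinks, called {\em outlets}.
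All its neurons have ReLU activations. Degrees refer to $G'$, and $M'=\sum_{v\ne\inp}(d_v-1)$ is assumed to be positive.

\begin{proposition}[Lookup]\label{prop: lookup}
There is an integer $T$ with $cM'/m^3\le T\le W$ such that the following holds for any $T$ windows and any gains $g_t\in[1,2]$.
For all large $\Lambda$ one can program $G'$ so that, on a data point $x_i$ in window $t$, every outlet emits either $0$ or
$$
\Lambda^j(z+o(1))\quad\text{as }\Lambda\to\infty,\qquad\text{where } z=g_ts_i\ \text{ or }\ z>1.
$$
Here $j\in\{1,\ldots,W\}$, and $z$ lies in a finite set independent of $\Lambda$.
At least one outlet emits such a number with $z=g_ts_i$.
\end{proposition}

We will use the affine functions
$$
\ell_t(x)=g_t\,\frac{x-\theta_{t-1}}{\theta_t-\theta_{t-1}}.
$$
At a data point $x_i$, the value of $\ell_t$ is negative before window $t$, equals $g_ts_i$ inside it, and exceeds $1$ after it.
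The proof has two cases, according to whether at least half of $M'$ comes from the neurons with $d_v\le64m^2$.

\subsection{Small fan-ins}

In this case, $N_2\ge M'/(128m^2)$ neurons have $d_v\ge2$.

\step{Step 1. Neurons that can be bypassed.}
We first find many leaves of a spanning out-tree; compare \cite{DT}.
Call a vertex {\em forced} if it is the only in-neighbor of some neuron. The source is forced.
There are no more forced vertices than neurons with $d_v=1$, so we can select $N_2$ unforced ones.
For each neuron with $d_v\ge2$, join two of its in-neighbors by an auxiliary edge.
By Tur\'an's theorem, the selected vertices contain an independent set $L$ of size at least $N_2/3$.
Every neuron has an in-neighbor outside $L$. So each $v\in L$ is reached from $\inp$ by a path that avoids the rest of $L$.

\step{Step 2. Isolating outlets.}
As in \cite{VV}, choose $i\in\{1,\ldots,m\}$ at random and keep each outlet independently with probability $2^{-i}$.
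If $v$ reaches $q$ outlets, then $1/4<q2^{-i}\le1/2$ for some $i$, and for this $i$ exactly one of them is kept with
probability at least $1/8$. So for some choice, $T\ge|L|/8m\gtrsim M'/m^3$ neurons of $L$ reach exactly one kept outlet.
List them as $v_1>v_2>\cdots>v_T$, and let $o_t$ be the kept outlet of $v_t$.
Let $\Pi_t$ be the path from $\inp$ to $v_t$ found in Step~1, continued to $o_t$.
It contains no $v_{t'}$ with $t'>t$.

\step{Step 3. Adding one path at a time.}
At first only $\inp$ is in use. We keep all weights nonnegative and maintain two properties after stage $t$.
Each vertex in use computes a nondecreasing function of $x$, which is affine with positive slope on $[\theta_{t-1},\infty)$.
Also, it is joined to a kept outlet by edges of positive weight.

At stage $t$, the neuron $v_t$ is not yet in use. Follow $\Pi_t$ backward from $v_t$ to the first vertex $u$ in use,
and forward to the first vertex in use, or to $o_t$ if there is none. We put this segment into use.
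Given $\beta>0$, the successor of $u$ can compute $\beta(x-\theta_{t-1})_+$ from the output of $u$.
Give weight $1$ to the other edges of the segment.

Nothing changes for $x\le\theta_{t-1}$. For larger $x$, all neurons in use are in the linear regime.
Hence each vertex reached from the segment along edges of positive weight gains a positive multiple of
$\beta(x-\theta_{t-1})_+$, and both properties persist. The only outlet that changes is $o_t$.
Choose $\beta$ so that it gains $\Lambda^t\ell_t(x)_+$. In the end, each outlet $o$ computes
$\sum_{t:\,o_t=o}\Lambda^t\ell_t(x)_+$, which proves the proposition in this case.

\subsection{Large fan-ins}

Now $E\ge M'/2$ edges enter the neurons with $d_v>64m^2$.

\step{Step 1. A cut.}
Join each vertex that is not an outlet to its {\em last} out-neighbor. This gives a forest rooted at the outlets.
Two in-neighbors $u<u'$ of the same neuron $v$ lie on different heavy paths, because the parent of $u$ is
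not earlier than $v$. So all but at most $m$ in-neighbors of $v$ lie on heavy paths that miss the root path of $v$.

Mark each heavy path independently with probability $1/2m$, and let $\CC$ be the set of vertices whose root path
meets no marked one. For the edges $u\to v$ just described, the event that $u\notin\CC$ and $v\in\CC$ has
probability at least $1/4m$. So for some choice, at least $E/8m$ of our $E$ edges lead from a neuron outside $\CC$ into $\CC$.

Number the vertices in topological order. As in \cite{Val}, classify these edges by the most significant binary digit
in which the numbers of their ends differ, and keep the largest class. We obtain a partition of the vertices into consecutive
{\em blocks}, and at least $E/8m^2$ edges, each going from the first half of a block to its second half.

\step{Step 2. Slots.}
Suppose that $v$ receives $d^*$ of these edges, from $u_0<u_1<\cdots$, and put $q=\lfloor(d^*-2)/3\rfloor$.
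If $q\ge1$, call $v$ a {\em memory neuron}, and call the edges $u_{3j}\to v$, $j=1,\ldots,q$, its {\em slots}.
At most $E/64m^2$ neurons have $d_v>64m^2$, so the number of slots is
$$
T\ge\frac13\Big(\frac{E}{8m^2}-\frac{4E}{64m^2}\Big)=\frac{E}{48m^2}.
$$
Shrink $\CC$ to the union of the root paths of the memory neurons.
Number the slots by increasing tail, breaking ties by decreasing head, and give window $t$ to slot $t$.
For a neuron $w$, let $t(w)$ be the number of slots whose tail is at most $w$.
Choose knots $\tau_w\in(\theta_{t(w)},\theta_{t(w)}+\frac14)$ that increase strictly with $w$.

\step{Step 3. The weights.}
Fix a large number $\Omega$, independent of $\Lambda$. For a memory neuron $v$ as above, let $f_v$ be the linear
combination of $(x-\tau_{u_0})_+,\ldots,(x-\tau_{u_{3q+1}})_+$ that
\begin{itemize}
\item equals $-\Omega$ at $\tau_{u_1},\tau_{u_4},\ldots,\tau_{u_{3q+1}}$;
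\item coincides with $\ell_t$ on $[\tau_{u_{3j-1}},\tau_{u_{3j}}]$, where $t$ is the number of the slot $u_{3j}\to v$;
\item vanishes at $\tau_v$.
\end{itemize}
Number the memory neurons by integers $j(v)\ge1$ that increase from block to block and {\em decrease} with $v$ inside a block.
The outlets outside $\CC$ emit $0$. We want every other neuron $u\notin\CC$ to emit $(x-\tau_u)_+$, and every $v\in\CC$ to emit
\begin{equation}\label{eq: collector}
y_v=\Big(\Lambda^{j(v)}f_v(x)+\sum_{\text{children }w\in\CC\text{ of }v}y_w\Big)_+,
\end{equation}
where the first term is omitted if $v$ is not a memory neuron.

Let us check by induction that these values can be realized on the data. This is clear for $v\in\CC$.
For $u\notin\CC$, take any in-neighbor $w$. It suffices that $y_w$ be affine with positive slope on $[\tau_u,\infty)$,
and at most $y_w(\tau_u)$ at the data points below $\tau_u$. This is clear if $w\notin\CC$.
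If $w\in\CC$, its subtree contains a memory neuron, and all such neurons $v$ have $\tau_v<\tau_u$.
On $[\tau_u,\infty)$ their functions $f_v$ are positive, affine and increasing, and $y_w$ is the sum of the terms $\Lambda^{j(v)}f_v$.
For large $\Omega$ we also have $f_v(x_i)_+\le f_v(\tau_u)$ whenever $x_i<\tau_u$. Both requirements follow.

\step{Step 4. The leading term.}
Let $x_i$ lie in window $t$, whose slot is $u\to v$. The interval on which $f_v=\ell_t$ contains all data points of this window,
so $f_v(x_i)=g_ts_i$.

Let $w\ne v$ be a memory neuron with $f_w(x_i)>0$. For large $\Omega$ there are only two possibilities.
The first is that $x_i>\tau_w$. Then $w<u$, so $w$ lies in an earlier block than $v$.
The second is that $f_w(x_i)=\ell_{t'}(x_i)$ for a slot $t'<t$ with the same tail $u$. Then $w$ lies in the block of $v$, and $w>v$.
In both cases $f_w(x_i)>1$ and $j(w)<j(v)$.

By \eqref{eq: collector}, each outlet emits a nonnegative number that is the sum of the terms $\Lambda^{j(w)}f_w(x_i)$
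over some set of memory neurons. So its output has the form stated in the proposition.
At the outlet of $v$, the output is at most the sum of all positive terms, and at least the sum of the terms on the root path of $v$.
Any other memory neuron $w$ on this path either lies in the block of $v$, and then $j(w)<j(v)$, or lies in a later block, and then $f_w(x_i)=0$.
Thus both bounds equal $\Lambda^{j(v)}(g_ts_i+o(1))$. Proposition~\ref{prop: lookup} is proved. \qed

\section{Assembly}\label{s: assembly}

Connections that are followed by few paths have no decoder behind them. We first show how to use them directly.

\begin{proposition}[One cut]\label{prop: cut}
Suppose that the vertices of $G$ are split into sets $X\ni\inp$ and $Y\ni\out$, with $M$ edges from $X$ to $Y$ and none
from $Y$ to $X$. Then $G$ realizes every labeling of any set of at most $M/170m$ positive real numbers.
\end{proposition}

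\begin{proof}
{\em Step 1. Paths.}
Let each vertex of $Y\setminus\{\out\}$ choose an out-neighbor. This gives a tree rooted at $\out$.
For some rank, the heavy paths $\Gamma_1,\Gamma_2,\ldots$ of this rank receive at least $M/m$ edges from $X$.
None of them lies on the root path of another. With large biases on the vertices above them, $\out$ can threshold any
linear combination of the outputs of their last vertices. (If the rank is one, there is a single path, and it ends at $\out$.)

Each vertex $v$ of these paths will form an affine combination $f_v$ of its inputs from $X$, which is nonzero on the data.
Say that $v$ {\em fires} where $f_v>0$. Let $y$ be the output of the predecessor of $v$ on its path, or $0$ if there is none.
For large $\Lambda$, the number $(\Lambda y+f_v)_+$ is positive exactly when $y>0$ or $v$ fires,
and $(-\Lambda y-f_v)_+$ is positive exactly in the opposite case.
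Prescribe any bits $c_v$, with $c_v=1$ at the first vertex of each path. Use the second formula at a set of vertices such
that their number from $v$ onward is even if and only if $c_v=1$. Then a path has positive output exactly when
some vertex on it fires and the last such vertex has bit $1$.

\step{Step 2. Intervals.}
We construct disjoint intervals $J$ and nonempty sets $S_J$ of vertices on the paths, with $\sum_J|S_J|\ge M/10m$,
that have the following properties. We can distribute the data among the intervals in any prescribed numbers.
In $J$ only the vertices of $S_J$ can fire. Each of them fires from a point of our choice to the right end of $J$, or not at all.

If at least $M/10m$ vertices on the paths have an in-neighbor in $X$, let all neurons of $X$ copy $x$.
Take a single interval, and give these vertices functions of the form $f_v=x-\theta$.

Otherwise, let each $u\in X$ emit $(x-\tau_u)_+$, with increasing knots and $\tau_\inp=0$.
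Let $J_u$ be the interval between $\tau_u$ and the preceding knot. Suppose that $v$ has in-neighbors $u_1<\cdots<u_d$ in $X$,
and put $q=\lfloor(d-1)/3\rfloor$. If $q\ge1$, let $f_v$ be very negative at $\tau_{u_1},\tau_{u_4},\ldots,\tau_{u_{3q+1}}$,
constant before the first and after the last of these knots, and of the form $x-\theta$ on each interval $[\tau_{u_{3j-1}},\tau_{u_{3j}}]$.
Then we may put $v$ into $S_J$ for $J=J_{u_3},\ldots,J_{u_{3q}}$. The total count is at least
$\frac13(M/m-3M/10m)\ge M/10m$. In both cases the remaining vertices have $f_v=-1$.

\step{Step 3. Pulses.}
Let $x$ sweep $J$ from left to right. A {\em pulse} is a pair of vertices of $S_J$ such that the output of the network rises to $1$
when the first starts to fire, and returns to $0$ when the second does. Each pulse takes care of one data point:
we place it around the point if the label is $1$, and omit it otherwise. There are three strategies.

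(a) Let $\out$ fire when some path has positive output, and choose the bits at random. Split each set $S_J\cap\Gamma_i$
into consecutive pairs. The pairs with bits $(1,0)$, used in their order along the path, are pulses.
On average, these are at least a quarter of the pairs.

(b) Set all bits to $1$. Give the paths random signs and rapidly increasing weights, so that the last path with positive
output decides. Split the paths that meet $S_J$ into consecutive pairs. The pairs with signs $(+,-)$, used in order, give pulses.
Again, these are on average a quarter of the pairs.

(c) Set all bits to $1$, let $\out$ fire when some path has positive output, and put one data point in each interval.
One vertex of $S_J$ can give it either label.

If (a) and (b) form $p_J$ and $p'_J$ pairs in $J$, then $|S_J|\le2p_J+2p'_J+1$.
So one of the strategies handles at least $\frac1{17}\sum_J|S_J|$ points.
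\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm: relu}]
Write $\Psi=\Psi(G)$. The capacity is at least $1$, so we may assume that $\Psi\ge3$.
We work with the projected data of Section~\ref{s: windows}. Let $B_0=C_3m^4$, where $C_3$ is a large integer constant.

\step{Step 1. Few paths.}
Suppose that the neurons with $\pi_v<2^{B_0}$ contribute at least $\Psi/3$ to $\Psi$. Call $\lfloor\log_2\pi_v\rfloor$
the {\em level} of $v$. For some level, the sum of $d_v-1$ over its neurons is $M\gtrsim\Psi/m^8$.
Since $\pi_v$ is the sum of $\pi$ over the out-neighbors of $v$, each vertex has at most one out-neighbor in its own level.
So the level spans a forest, and at least $M$ edges enter it from higher levels.
Apply Proposition~\ref{prop: cut}, taking for $X$ the union of the higher levels. The capacity is $\gtrsim\Psi/m^9$.

\step{Step 2. Many paths.}
Otherwise the neurons with $\pi_v\ge2^{B_0}$ contribute at least $\Psi/3$. Split the range of $\log_2\pi_v$ into at most $m$
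dyadic intervals. We find $B\in[B_0,W]$ such that the sum $M$ of $d_v-1$ over the neurons with $\pi_v\ge2^B$ satisfies $MB\gtrsim\Psi/m$.
Put $k=\lfloor cB/m^3\rfloor\ge m$. Let $h$ be $4m$ plus the bound on the number of folds in Proposition~\ref{prop: decoder}.
For small $c$, Proposition~\ref{prop: chains} applies.

Let $G'$ consist of the set $X$ from that proposition and the first vertices of the chains, with all edges between these
vertices whose tail is in $X$. Its outlets are the first vertices of the chains, and all edges entering $X$ belong to it.
So Proposition~\ref{prop: lookup} provides $T\gtrsim M/m^3$ windows, and $Tk\gtrsim\Psi/m^7$.

\step{Step 3. Conclusion.}
Given at most $Tk$ labeled points, take $F$ and the gains from Proposition~\ref{prop: decoder}, and program $G'$ by
Proposition~\ref{prop: lookup}. In each chain, for $i=m-1,\ldots,0$ in turn, multiply the current value by $\Lambda^{-2^i}$
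if it exceeds $\Lambda^{2^i-1/2}$. By Lemma~\ref{lem: scaling} this takes $4m$ folds.
For large $\Lambda$, it turns $\Lambda^j(z+o(1))$ into $z+o(1)$ and leaves $0$ unchanged. Then apply $F$.
By continuity, for large $\Lambda$ some chain has positive output if and only if the label is $1$.
Finally, let each vertex with $\pi<P'$ add up its inputs from other such vertices and from the last vertices of the chains.
Then $\out$ emits the correct label.
\end{proof}

\appendix
\section{Upper bounds}\label{s: upper}

There is a $1$-separated set of $K$ points in dimension $n=O(\log K)$. So it suffices to bound the size of a set in this
dimension on which all labelings are realized.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm: threshold}]
This is the argument of \cite{Cover,BH}. Put $m=\lceil\log_2W\rceil$ and $K'=2Wm$, and take $K\le K'$ points in dimension $n=O(m)$.
A neuron $v$ has $p_v$ parameters, where $d_v\le p_v\le d_v+n+1\le K'$. Given the outputs of the earlier neurons, it realizes at
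most $(eK'/p_v)^{p_v}$ labelings, by the Sauer--Shelah lemma. A thick graph has at most $2W/D$ hidden neurons.
So if all $2^K$ labelings occur at $\out$, then
$$
K\le\sum_v(d_v+n+1)\log_2\frac{eK'}{d_v}\le\HH(G)+O(W\log m).
$$
The right side is less than $K'$, and the bound follows.
\end{proof}

For ReLU networks we refine the partitioning argument of \cite{BHLM}. We use Warren's theorem \cite{Warren}
in the following form: $q$ polynomials of degree at most $\Delta$ in $p$ real variables have at most $(Cq\Delta)^p$ sign patterns.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm: relu}]
{\em Step 1. Neurons with one input.}
Call $v$ a {\em junction} if $d_v\ge2$ or $v=\out$. Trace an edge entering a junction back to the previous junction or to $\inp$.
The signal on this edge is obtained by scalar affine maps and ReLUs from one number $y$, which is the output of the previous
junction or a linear functional of $x$. On a finite data set it is therefore an affine function of
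$$
\min(\max(y,a),b)=b-\big(b-a-(y-a)_+\big)_+
$$
for some $a\le b$. So we lose no labelings if we replace each such trace by a private path with two inner neurons.
The new graph has at most $3W$ edges, and its junctions have the same values of $\pi$.
Let $p_\lambda$ be the number of parameters of its neurons of level $\lfloor\log_2\pi_v\rfloor\ge\lambda$. Then
$$
\sum_{\lambda\ge0}p_\lambda\lesssim n\sum_{\text{junctions}}d_v\log_2(2\pi_v)\lesssim n\,\Psi(G).
$$

\step{Step 2. Partitioning the parameter space.}
As we saw in Section~\ref{s: assembly}, each level spans a forest. Process the levels in decreasing order, and inside a level
process the heavy paths by decreasing rank. We maintain a partition of the parameter space such that, on each part,
the output of each processed neuron on each data point is a fixed polynomial in the parameters.

Consider a heavy path $v_1\to\cdots\to v_s$ of the current rank. All its inputs from outside come from processed vertices.
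So on one part, and for one data point, the total input of $v_j$ is one of $j$ polynomials, according to which of
$v_1,\ldots,v_{j-1}$, if any, is the last one that emits zero. The signs of these polynomials determine, by induction on $j$,
which neurons emit zero. For one rank we get $O(W^2K)$ polynomials of degree $O(W)$ in $p_\lambda$ variables.
So each part is split into at most $(CW^3K)^{p_\lambda}$ pieces. There are $O(\log W)$ ranks in a level,
and the labeling is constant on each final part. If all labelings occur, we conclude that
$$
K\lesssim n\,\Psi(G)\log W\,\log(WK).
$$
Since $n=O(\log K)$ and $\Psi(G)\le2W^2$, this gives $K\lesssim\Psi(G)\log^3W$.
\end{proof}

\end{document}
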